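# NORMS WHOSE EPIGRAPHICAL PROJECTORS HAVE DIAGONAL PLUS LOW RANK JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Jacobians of the metric projector over the epigraph of a weighted $\ell_1$ or $\ell_\infty$ norm are rank one perturbations of diagonal matrices, and such structure makes semismooth Newton steps cheap. We study which norms can have it, without smoothness assumptions. For $n\ge3$, the projector over the epigraph of a norm on $\Re^n$ has diagonal plus rank one Jacobians almost everywhere if and only if the norm is a weighted $\ell_p$ norm, $1\le p\le\infty$. If the norm is absolute and the perturbations have rank at most $r$, then it is within a factor $10^4r$ of a Musielak–Orlicz norm, whatever the dimension. The linear order in $r$ is optimal, and the approximating norm can be chosen to have diagonal plus rank two Jacobians. We also find, up to absolute constants, the trade-off between rank and accuracy in approximating the mixed $\ell_p(\ell_q)$ norms of square matrices.

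**Key words:** *metric projector, epigraph, diagonal plus low rank Jacobian, weighted $\ell_p$ norm, Musielak–Orlicz norm*

**Mathematics Subject Classification:** *90C25, 49J52, 46B45, 52A21*

## 1 Introduction

The cost of a semismooth Newton step for a conic problem depends on the algebraic form of the Jacobians of the projector over the cone. The most convenient form is a diagonal matrix plus a matrix of small rank, which can be stored in linear space and handled by the Sherman–Morrison–Woodbury formula.

Structured Jacobians have been found one example at a time. Hayashi, Yamashita and Fukushima [9] treated the second-order cone, and Ding, Sun and Toh [4] studied several norm cones. Liu, Han, Wang and Chen [16] computed the B-subdifferentials of the projectors over the epigraphs of the weighted $\ell_1$ and $\ell_\infty$ norms. Every matrix in their list is diagonal plus rank one. Jacobian structure has since been exploited for the Lasso [14], the clustered Lasso [15], the ordered weighted $\ell_1$ ball [13] and general conic programs [1].

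We consider the converse problem. Let $f$ be a norm on $\Re^n$, and let $\Pi_f$ be the metric projector over
$$\mathcal K_f:=\{(x,t)\in\Re^n\times\Re: f(x)\le t\}.$$
Suppose that almost every Jacobian of $\Pi_f$ is diagonal plus rank $r$, where both summands may vary arbitrarily from point to point. What can $f$ be? We prove three results.

1. For $n\ge3$, the case $r=1$ occurs exactly for the weighted $\ell_p$ norms (Theorem 4.1). The norms of [16] are thus the two ends of the only possible family.
2. If $f$ is absolute, then its unit ball agrees, up to a factor $10^4r$, with a set $\{x:\sum_i\varphi_i(|x_i|)\le1\}$ defined by one separable convex inequality (Theorem 4.5). The factor is independent of $n$ and of optimal order in $r$. Up to this factor, rank two already gives every absolute norm that rank $r$ can give.
3. For $1\le r\le k$, the best approximation of the $\ell_p(\ell_q)$ norm of $k\times k$ matrices by a norm with rank $r$, absolute or not, has distortion of order $(k/r)^{|1/p-1/q|}$ (Theorem 4.7).

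The second result is the main one. It derives a global, dimension-free description from a condition that holds only at almost every point separately.

The closest earlier results that we know come from other fields. Bergson [3] and Bohnenblust [2] characterized power functions and $L_p$ norms through separability and homogeneity. Leontief [12] gave a differential test for separability of smooth functions. Fally and Ligon [5] relate low rank cross-price effects of smooth demand systems to the existence of a few aggregating variables. Such representations allow a number of variables that grows with the rank, whereas Theorem 4.5 gives a single inequality and bounds the loss.

Our proofs use the entropy function behind Lozanovskii's factorization [17], developed by Gillespie [7], Kalton [10], and Odell and Schlumprecht [19]. We show that the rank condition bounds the off-diagonal part of its Hessian. We then integrate this bound along a Poisson interpolation, in the spirit of the interpolation method for spin glasses [6, 8]. The final separation argument is an analogue of the characterization of weighted voting games by trades [20].

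Section 2 contains definitions and examples. Section 3 connects the projector with the entropy. The structure theorems are proved in Section 4, and Section 5 discusses their scope.

**Notation.** Absolute values, logarithms, quotients and inequalities of vectors are componentwise, and "$\circ$" is the componentwise product. The unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. For an index set $I$, $I^c$ is its complement, and $V_{I,J}$ is the submatrix with rows $I$ and columns $J$. The Frobenius norm is $\|\cdot\|_F$. "Almost every" (a.e.) refers to Lebesgue measure, and $0\log0:=0$.

## 2 Preliminaries

Let $B_f$ be the unit ball of $f$ and $f^\circ$ the dual norm. By Moreau's theorem [18], $\Pi_f(z)=(x,t)$ if and only if $(y,s):=z-(x,t)$ satisfies
$$f(x)\le t,\qquad f^\circ(y)\le -s,\qquad \langle x,y\rangle+ts=0.\tag{2.1}$$
The map $\Pi_f$ is Lipschitz and is the gradient of $\frac12\|\Pi_f\|_2^2$. Hence it has a symmetric Jacobian $\Pi_f'(z)$ at a.e. $z$.

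**Definition 2.1.** The norm $f$ has *diagonal plus rank $r$ Jacobians* if, for a.e. $z$, $\Pi'_f(z)$ is the sum of a diagonal matrix and a matrix of rank at most $r$. The *coupling rank* $\rho(f)$ is the least integer $r$ such that, for a.e. $z$,
$$\operatorname{rank}\,\Pi_f'(z)_{I,I^c}\le r\qquad\text{for all } I\subseteq\{1,\dots,n+1\}.$$

Diagonal plus rank $r$ Jacobians imply $\rho(f)\le r$, and our structure theorems need only this weaker condition. Permutations and sign changes of the coordinates preserve $\rho$. Also $\rho(f^\circ)=\rho(f)$, because $\Pi_{f^\circ}(z)=z+\Pi_f(-z)$.

The *distortion* between two norms is
$$d(f,g):=\sup_{x\ne0}\frac{f(x)}{g(x)}\cdot\sup_{x\ne0}\frac{g(x)}{f(x)}.$$
A norm is *absolute* if $f(x)=f(|x|)$ for all $x$. It is then nondecreasing on $\Re^n_+$. Every norm $f$ defines an absolute norm
$$f_+(x):=\min\{f(v):v\ge|x|\}.$$
We have $f_+=f$ if $f$ is absolute, and $d(f_+,g_+)\le d(f,g)$ in general.

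A *weighted $\ell_p$ norm* is $x\mapsto\|w\circ x\|_p$ with $w>0$. A *Musielak–Orlicz norm* is a norm with unit ball $\{x:\sum_i\varphi_i(|x_i|)\le1\}$, where each $\varphi_i:\Re_+\to[0,\infty]$ is closed and convex with $\varphi_i(0)=0$. We call it *polyhedral* if all $\varphi_i$ are polyhedral.

The next proposition supplies the examples that we need.

**Proposition 2.2.**

(i) Weighted $\ell_p$ norms, $1\le p\le\infty$, have diagonal plus rank one Jacobians.

(ii) Polyhedral Musielak–Orlicz norms have diagonal plus rank two Jacobians.

(iii) Let $b_1,\dots,b_m$ partition $\{1,\dots,n\}$, let $p,q\in[1,\infty]$, and let $f(x)=\|(\|x_{b_1}\|_q,\dots,\|x_{b_m}\|_q)\|_p$. Then $\rho(f)\le m$, and $f$ has diagonal plus rank $m+1$ Jacobians.

**Proof.** (i) For $p\in\{1,\infty\}$ this follows from [16, Theorem 4.2]. Let $1<p<\infty$. The Jacobian is the identity in the interior of $\mathcal K_f$ and zero in the interior of its polar. Outside these two cones, $(x,t)=\Pi_f(z)$ satisfies $t=f(x)>0$ and, for some $\lambda>0$,
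$$z_i=x_i+\lambda w_i^p\operatorname{sgn}(x_i)|x_i|^{p-1}\quad(i\le n),\qquad z_{n+1}=t-\lambda t^{p-1}.$$
The last equation shows that $\lambda$ is differentiable wherever $\Pi_f$ is. Discard the points with $z_i=0$ for some $i\le n$. Discard also those with $\lambda(p-1)t^{p-2}=1$, which form the image of a null set under the smooth map $(x,\lambda)\mapsto z$. At the remaining points, differentiation shows that row $i$ of $\Pi_f'$ is a combination of $e_i$ and $\nabla\lambda$ for every $i$.

(ii) Since $\mathcal K_f$ is polyhedral, almost every Jacobian is the orthogonal projector onto the span of a face. The span of a nonzero face is $\Re(\bar x,1)+D\times\{0\}$, where $\bar x\in B_f$ and $D$ consists of all $d$ with $\bar x\pm\varepsilon d\in B_f$ for small $\varepsilon>0$.

If $\sum_i\varphi_i(|\bar x_i|)<1$, then $D$ is a coordinate subspace $\Re^J$. Otherwise, let $J$ be the set of $i$ for which $\varphi_i(|\cdot|)$ is affine near $\bar x_i$. Then $D$ consists of the vectors in $\Re^J$ orthogonal to the vector of slopes. In both cases, the span has codimension at most one in $\Re(\bar x,1)+\Re^J\times\{0\}$. Its projector is therefore diagonal plus rank two.

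(iii) By (2.1), on each block $b$ the pair $(x_b,y_b)$ gives equality in Hölder's inequality for $q$ and its conjugate $q'$. For $i\in b$ this has the following consequences.

- If $q=1$, then $x_i=\operatorname{sgn}(z_i)\max\{|z_i|-\lambda_b,0\}$ with $\lambda_b=\|y_b\|_\infty$.
- If $q=\infty$, the same formula gives $y_i$, with $\lambda_b=\|x_b\|_\infty$.
- If $1<q<\infty$ and $x_b\ne0$, then $z_i=x_i+\lambda_b\operatorname{sgn}(x_i)|x_i|^{q-1}$ with $\lambda_b=\|y_b\|_{q'}/\|x_b\|_q^{q-1}$.

Each $\lambda_b$ is locally Lipschitz in $z$ where it is defined, and $\nabla x_i=0$ a.e. on $\{x_i=0\}$. Hence $\nabla x_i$ is a.e. a combination of $e_i$ and one vector that depends only on the block. This proves the second assertion. The first follows because, by symmetry of $\Pi_f'$, we may assume $n+1\notin I$. □

We also use two standard facts on Poisson processes; see [11, Chapters 4 and 19].

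**Proposition 2.3.** Let $\eta_\lambda$ denote a Poisson process with finite intensity measure $\lambda$.

(i) (Mecke's formula) If $F$ is measurable and either bounded or nonnegative, then
$$\mathbb E\sum_{a\in\eta_\lambda}F(a,\eta_\lambda)=\int\mathbb EF(a,\eta_\lambda+\delta_a)\,\lambda(da).$$

(ii) Let $\lambda_\tau=(1-\tau)\lambda_0+\tau\lambda_1$, and let $F(\eta)$ be measurable and grow at most linearly in the number of points of $\eta$. Then, on $[0,1]$,
$$\frac d{d\tau}\mathbb EF(\eta_{\lambda_\tau})=\int\mathbb E\big[F(\eta_{\lambda_\tau}+\delta_a)-F(\eta_{\lambda_\tau})\big]\,(\lambda_1-\lambda_0)(da).$$

For finite intensities, both follow directly from the series $\mathbb EF(\eta_\lambda)=e^{-|\lambda|}\sum_k\frac1{k!}\int F\,d\lambda^{\otimes k}$, where $|\lambda|$ is the total mass.

## 3 The Entropy of a Norm

In this section, we parametrize part of the graph of $\Pi_f$ by the gradient of a convex function. For $\beta\ge0$ and $c\in\Re^n_+$, let
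$$h_\beta(c):=\sup\{\langle c,\log(x+\beta e_n)\rangle: x\in B_f,\ x+\beta e_n>0\}.\tag{3.1}$$
The *entropy* of $f$ is $h:=h_0$. A shift $\beta>0$ is needed only once, in the proof of Theorem 4.1.

The entropy is lower semicontinuous and positively homogeneous, and $|h(c)|\le L\|c\|_1$ for some $L$. For $c^1,\dots,c^k\in\Re^n_+$ with sum $c$,
$$h(c)\le\sum_{a=1}^kh(c^a)\le h(c)+\|c\|_1\log k.\tag{3.2}$$
The first inequality is clear. For the second, the average of positive points $x^1,\dots,x^k\in B_f$ lies in $B_f$ and dominates each $x^a/k$.

For $c>0$, the supremum in (3.1) is attained at a unique point $x(c)$. Put
$$\xi(c):=x(c)+\beta e_n,\qquad y(c):=c/\xi(c).$$

**Proposition 3.1.** Fix $\beta\ge0$.

(i) For $c>0$, a feasible point $x$ of (3.1) equals $x(c)$ if and only if $y=c/(x+\beta e_n)$ satisfies $\langle x,y\rangle=f^\circ(y)$. In particular, $f(x(c))=1$ and $f^\circ(y(c))=\|c\|_1-\beta y_n(c)$.

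(ii) On $\Re^n_{++}$, the map $\xi$ is locally Lipschitz and $\nabla h_\beta=\log\xi$.

(iii) For a.e. $c>0$, we have $\nabla^2h_\beta(c)c=0$, and the matrix $H(c):=\big(\sqrt{c_ic_j}\,\partial_{ij}h_\beta(c)\big)_{ij}$ is symmetric with eigenvalues in $[0,1]$.

**Proof.** Part (i) is the first order optimality condition.

Fix a positive $x^0\in B_f$. By (i), $\langle y(c),x^0\rangle\le\|c\|_1$, so $\xi_i(c)\ge c_ix_i^0/\|c\|_1$. Also, $\xi$ is bounded. For two points $c,c'>0$, part (i) gives
$$\langle\xi-\xi',y-y'\rangle\ge0,\tag{3.3}$$
which can be written as
$$\sum_i\frac{c_i(\xi_i-\xi_i')^2}{\xi_i\xi_i'}\le\sum_i\frac{(\xi_i-\xi_i')(c_i-c_i')}{\xi_i'}.$$
Hence $\xi$ is locally Lipschitz. Since $\log\xi$ is a continuous selection of subgradients of $h_\beta$, it is the gradient. This proves (ii).

The Hessian thus exists and is symmetric a.e. It annihilates $c$ because $\xi$ is constant along rays. In the direction $\sqrt c\circ v$, the derivatives of $\log\xi$ and $\log y$ are $Hv/\sqrt c$ and $(v-Hv)/\sqrt c$. So (3.3) yields $\langle Hv,v-Hv\rangle\ge0$ for all $v$, which proves (iii). □

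We now transfer the rank condition to the entropy.

**Proposition 3.2.**

(i) If $\rho(f)\le r$, then
$$\sum_{i\ne j}c_ic_j\big(\partial_{ij}h(c)\big)^2\le r\qquad\text{for a.e. }c>0.\tag{3.4}$$

(ii) Let $n\ge3$ and $\rho(f)\le1$. If $\beta=0$ or $i=n$, then $\partial_{ij}h_\beta=\partial_{ik}h_\beta$ a.e. for all $j,k\ne i$.

**Proof.** For $c>0$ and $t>0$, put
$$z(c,t):=t\,(x(c),1)+\big(y(c),-f^\circ(y(c))\big).$$
By (2.1), $\Pi_f(z(c,t))=t(x(c),1)$. Thus $t$, $x(c)$, $y(c)$ and $c=\xi\circ y$ can be recovered from $z$ by a map that is locally Lipschitz on the open set $\{z:\Pi_f(z)\neq0\}$. Preimages of null sets under $z(\cdot,\cdot)$ are therefore null. So for a.e. $c$, the map $x(\cdot)$ is differentiable at $c$, and there is $t$ such that $V=\Pi_f'(z(c,t))$ exists and satisfies the rank bounds of Definition 2.1.

For any $I$, the derivative of $z\mapsto\big(\Pi_f(z)_I,(z-\Pi_f(z))_I\big)$ at this point has rank $|I|+\operatorname{rank}V_{I,I^c}$. The composition of this map with $z(\cdot,\cdot)$ therefore has a derivative of rank at most $|I|+\rho(f)$.

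(i) Take $\beta=0$ and $I\subseteq\{1,\dots,n\}$, and keep $t$ fixed. The composition is $c\mapsto(tx_I,y_I)$. A smooth change of variables turns it into $c\mapsto(c_I,\log x_I)$, whose derivative has rank $|I|+\operatorname{rank}H_{I,I^c}$. Hence $\operatorname{rank}H_{I,I^c}\le r$.

Subtracting half the identity from $H$ leaves this block unchanged, so the block has spectral norm at most $1/2$. Thus $\|H_{I,I^c}\|_F^2\le r/4$. Now average over all subsets $I$. Each ordered pair $i\ne j$ lies in $I\times I^c$ for one quarter of them, which gives (3.4).

(ii) Take $I=\{i,n+1\}$. The composition is $(tx_i,\,t,\,y_i,\,\beta y_n-\|c\|_1)$. Since $\beta=0$ or $i=n$, a smooth change of variables turns it into $(t,c_i,\|c\|_1,\log\xi_i)$. The rank is at most three, and the first three components have independent gradients. So $\nabla\partial_ih_\beta$ is a combination of $e_i$ and $\mathbf 1$, as claimed. □

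**Remark 3.3.** Suppose that the rank bound is imposed on the projector over $B_f$ instead of $\Pi_f$. The proof of (i), with $z(c)=x(c)+y(c)$, again gives (3.4). If it is imposed on the proximal mapping of $f$, use $z(c)=\|c\|_1x(c)+y(c)/\|c\|_1$. Then $\log x_I$ is replaced by $\log x_I+(\log\|c\|_1)\mathbf 1$, and (3.4) holds with $r+1$. Theorem 4.5 uses its rank hypothesis only through (3.4), so it also applies to these two maps.

## 4 Structure of the Norms with Small Coupling Rank

We first treat rank one, where the classification is exact. We then turn to arbitrary rank and to its consequences for approximation.

### 4.1 Rank one

**Theorem 4.1.** For a norm $f$ on $\Re^n$ with $n\ge3$, the following are equivalent:

(a) $f$ has diagonal plus rank one Jacobians;

(b) $\rho(f)\le1$;

(c) $f$ is a weighted $\ell_p$ norm for some $p\in[1,\infty]$.

**Proof.** In view of Proposition 2.2(i), it remains to show that (b) implies (c).

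*Step 1: the positive orthant.* Let $\beta=0$. By Proposition 3.2(ii) and symmetry, all off-diagonal entries of $\nabla^2h(c)$ coincide for a.e. $c$. Proposition 3.1(iii) then gives
$$\nabla^2h(c)=\alpha(c)\Big(\operatorname{diag}(1/c)-\frac{\mathbf 1\mathbf 1^T}{\|c\|_1}\Big),\qquad0\le\alpha(c)\le1.\tag{4.1}$$
The point $x(c)$ depends only on the variables $u_i=\log(c_i/c_n)$, $i<n$. In these variables, the locally Lipschitz function $g_i=\log(x_i/x_n)$ has gradient $\alpha e_i$ a.e., so it depends only on $u_i$. Since $n\ge3$, we obtain $g_1'(u_1)=\alpha=g_2'(u_2)$ a.e. Hence $\alpha$ is a.e. constant.

Integrating (4.1), we find a vector $a>0$ such that
$$x_i(c)=a_ic_i^{\alpha},\qquad y_i(c)=c_i^{1-\alpha}/a_i\qquad(c>0,\ \|c\|_1=1).\tag{4.2}$$
Here $f(x(c))=f^\circ(y(c))=1$. Consequently, on $\Re^n_+$,
$$f(x)=\|x/a\|_{1/\alpha}\ \text{ if }\alpha>0,\qquad f^\circ(y)=\|a\circ y\|_{1/(1-\alpha)}\ \text{ if }\alpha<1.\tag{4.3}$$

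*Step 2: adjacent orthants.* After sign changes, Step 1 assigns an exponent to every orthant. Let $\alpha,\alpha'$ be the exponents of two orthants with a common facet. This facet has dimension at least two. If both exponents are positive, comparing the formulas for $f$ on the facet gives $\alpha=\alpha'$. If both are less than one, the formulas for $f^\circ$ give the same conclusion. It remains to exclude $\{\alpha,\alpha'\}=\{0,1\}$.

We may assume that $\alpha=1$ on $\Re^n_+$ and that $\alpha'=0$ on the orthant obtained by changing the last sign. By (4.2) and (4.3) for the latter orthant, there is $v\in B_f$ with $v_i=f^\circ(e_i)$ for all $i<n$. Thus $x_i\le v_i$ for all $x\in B_f$ and $i<n$.

Choose $\beta>|v_n|$, and let $x(c)$ now be the maximizer for $h_\beta$. By Proposition 3.2(ii) with $i=n$,
$$\partial_n\log(x_1/x_2)=\partial_{n1}h_\beta-\partial_{n2}h_\beta=0\quad\text{a.e.}$$
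So $x_1(c)/x_2(c)$ does not depend on $c_n$.

Let $b>0$ with $\|b\|_1=1$. By (4.2) with $\alpha=1$, we have $a\circ b\in B_f$ and $f^\circ(1/a)=1$. Proposition 3.1(i) shows that $x(c)=a\circ b$ for $c=b+(\beta/a_n)e_n$. Therefore
$$\frac{x_1(c)}{x_2(c)}=\frac{a_1b_1}{a_2b_2}\qquad\text{for all }c=(b_1,\dots,b_{n-1},c_n),\ c_n>0.\tag{4.4}$$
For these $c$, the optimality condition $\langle y(c),v-x(c)\rangle\le0$ gives
$$\sum_{i<n}b_i\Big(\frac{v_i}{x_i(c)}-1\Big)\le c_n\Big(1-\frac{v_n+\beta}{\xi_n(c)}\Big)\le c_n.$$
All terms on the left are nonnegative, so $x_i(c)\to v_i$ for $i<n$ as $c_n\to0$. By (4.4), $a_1b_1/(a_2b_2)=v_1/v_2$ for every $b$, which is impossible.

*Step 3: conclusion.* All orthants have the same exponent $\alpha$. If $\alpha>0$, the weights in (4.3) are $1/a_i=f(\pm e_i)$ in every orthant, so $f$ is a weighted $\ell_{1/\alpha}$ norm. If $\alpha=0$, the same argument shows that $f^\circ$ is a weighted $\ell_1$ norm, so $f$ is a weighted $\ell_\infty$ norm. □

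The restriction $n\ge3$ is necessary. For $n=2$, one of $I$ and $I^c$ has at most one element, so every norm satisfies (b).

### 4.2 Arbitrary rank

We begin by measuring the distance to the Musielak–Orlicz class. Call two random vectors $X,X'$ *matched* if they take finitely many values in $\Re^n_+$ and $X_i$ has the same law as $X_i'$ for each $i$. For an absolute norm $f$, let $\gamma(f)$ be the least constant such that
$$\min f(X')\le\gamma(f)\max f(X)$$
for all matched pairs. The extrema are over the values taken with positive probability. We have $1\le\gamma(f)\le n$, and $\gamma(f)\le d(f,g)\gamma(g)$ for absolute norms $f,g$.

**Proposition 4.2.** Let $f$ be an absolute norm. Every Musielak–Orlicz norm $g$ satisfies $d(f,g)\ge\gamma(f)$, and some polyhedral Musielak–Orlicz norm $g$ satisfies $d(f,g)\le\gamma(f)+2$.

**Proof.** Let $g$ be defined by $(\varphi_i)$, and let $X,X'$ be matched with $g(X)\le1$. Then $\mathbb E\sum_i\varphi_i(X_i')=\mathbb E\sum_i\varphi_i(X_i)\le1$, so $\min g(X')\le1$. Thus $\gamma(g)=1$, which proves the first assertion.

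For the second, rescale the coordinates so that $f(e_i)=1$ for all $i$, and write $\gamma=\gamma(f)$. Let $\Gamma=\{0,1/M,\dots,1\}$ for a large integer $M$, and put
$$\mathcal A=\{x\in\Gamma^n:f(x)\le1\},\qquad\mathcal B=\{x\in\Gamma^n:f(x)>\gamma\}.$$
Encode $x\in\Gamma^n$ by the indicators of the conditions $x_i=a$, for $i\le n$ and $a\in\Gamma\setminus\{0\}$. The convex hulls of the codes of $\mathcal A$ and $\mathcal B$ are disjoint, since a common point would give a matched pair violating the definition of $\gamma$. As $0\in\mathcal A$, separation yields functions $\psi_i:\Gamma\to\Re$ with $\psi_i(0)=0$ and
$$\sum_i\psi_i(x_i)\le1\ \text{ on }\mathcal A,\qquad\sum_i\psi_i(x_i)>1\ \text{ on }\mathcal B.$$
If $\mathcal B$ is empty, take $\psi_i=0$. The set $\mathcal A$ is closed under setting coordinates to zero, so we may replace each $\psi_i$ by its positive part.

Let $\varphi_i$ be the lower convex envelope of $\psi_i$ on $[0,1]$, extended by $+\infty$. Let $g$ be the corresponding polyhedral Musielak–Orlicz norm. Then $\mathcal A\subseteq B_g$, and in particular $g(e_i)\le1$. Rounding down to the grid gives $g\le(1+n/M)f$.

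Conversely, let $y\ge0$ with $f^\circ(y)\le1$. The maximum of $\langle y,\cdot\rangle$ on $B_g$ is the value of the linear program
$$\max\Big\{\sum_{i,a}y_ia\,\theta_{ia}:\ \theta\ge0,\ \ \sum_{a\in\Gamma}\theta_{ia}=1\ (i\le n),\ \ \sum_{i,a}\psi_i(a)\theta_{ia}\le1\Big\}.$$
A basic optimal solution has at most $n+1$ nonzero entries. So it selects a single grid value for every coordinate, with at most one exception. Setting the exceptional coordinate to zero gives a point of $\Gamma^n\setminus\mathcal B$, because $\psi_i\ge0$. This point contributes at most $\gamma$ to the objective, and the exceptional coordinate contributes at most $1$. Hence $f\le(\gamma+1)g$. Taking $M$ large completes the proof. □

Our task is now to bound $\gamma$ by the coupling rank. For a finitely supported finite measure $\nu$ on $\Re^n_+$, let $\{(c^a,s_a)\}$ be a Poisson process on $\Re^n_+\times[0,1]$ with intensity $\nu\otimes ds$, and put
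$$S_\nu:=\sum_as_a^2\,c^a.$$
The next lemma shows that $\mathbb Eh(S_\nu)$ changes little when every summand is cut into two parts with disjoint supports and the parts are sampled independently. Only off-diagonal entries of the Hessian take part in this operation.

**Lemma 4.3.** Assume (3.4). Let $\pi$ be a finitely supported finite measure on pairs $(u,v)$ of vectors in $\Re^n_+$ with disjoint supports. Let $\nu_0$ be its image under $(u,v)\mapsto u+v$, and let $\nu_1$ be the sum of its two marginals. Then
$$|\mathbb Eh(S_{\nu_0})-\mathbb Eh(S_{\nu_1})|\le4\sqrt{rm},\qquad m:=\int\|u\|_1\|v\|_1\,d\pi.$$

**Proof.** *Step 1: smoothing.* Let $g(c)=\mathbb Eh(c+\varepsilon Z)$, where $Z$ has a smooth density supported in $[1,2]^n$. Then $g$ is smooth near $\Re^n_+$. Since $\nabla h$ is locally Lipschitz on $\Re^n_{++}$ and $c\le c+\varepsilon Z$, (3.4) and Jensen's inequality give
$$\sum_{i\ne j}c_ic_j\big(\partial_{ij}g(c)\big)^2\le r\qquad\text{for every }c\ge0.\tag{4.5}$$
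As $\varepsilon\to0$, we have $g\to h$ pointwise by subadditivity and lower semicontinuity, with a uniform linear growth bound. So it suffices to prove the lemma with $g$ in place of $h$.

*Step 2: a matrix inequality.* Consider finitely many tuples $(u^a,v^a,s_a,t_a)$, where $u^a,v^a\ge0$ have disjoint supports and $s_a,t_a\in[0,1]$. Let $c\ge\sum_a(s_a^2u^a+t_a^2v^a)$. We claim that, for all real $k_a$,
$$\Big|\sum_ak_as_at_a\langle u^a,\nabla^2g(c)v^a\rangle\Big|\le\Big(r\sum_ak_a^2\|u^a\|_1\|v^a\|_1\Big)^{1/2}.\tag{4.6}$$
Omit the terms with $u^a=0$ or $v^a=0$, and the coordinates with $c_i=0$. Define matrices $P,Q$ by
$$P_{ia}=\frac{s_au_i^a}{\sqrt{c_i\|u^a\|_1}},\qquad Q_{ia}=\frac{t_av_i^a}{\sqrt{c_i\|v^a\|_1}}.$$
By the Cauchy–Schwarz inequality,
$$\|P^Tw\|_2^2\le\sum_a\sum_is_a^2u_i^aw_i^2/c_i\le\|w\|_2^2,$$
and likewise for $Q$. So the matrix
$$R=P\operatorname{diag}\big(k_a\sqrt{\|u^a\|_1\|v^a\|_1}\big)Q^T$$
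satisfies $\|R\|_F^2\le\sum_ak_a^2\|u^a\|_1\|v^a\|_1$. Its diagonal vanishes because the supports are disjoint. The sum in (4.6) therefore equals $\sum_{i\ne j}R_{ij}\sqrt{c_ic_j}\,\partial_{ij}g(c)$, and (4.5) proves the claim.

*Step 3: interpolation.* Define three measures on $[0,1]^2$:

- $\omega_0$ is the image of $ds$ under $s\mapsto(s,s)$;
- $\omega_1$ is the sum of the images of $ds$ under $s\mapsto(s,0)$ and $s\mapsto(0,s)$;
- $\omega_*$ is Lebesgue measure.

For a Poisson process with intensity $\pi\otimes\omega_j$, $j\in\{0,1\}$, the sum $\sum_a(s_a^2u^a+t_a^2v^a)$ has the law of $S_{\nu_j}$.

The three measures have the same marginals on $(0,1]$. A smooth function $F$ with $F(0,0)=0$ satisfies $F(s,t)=F(s,0)+F(0,t)+\int_0^s\int_0^t\partial_{12}F$. Hence
$$\int F\,d(\omega_*-\omega_j)=\int_0^1\!\!\int_0^1K_j\,\partial_{12}F\,ds\,dt,\tag{4.7}$$
where $K_0=st-\min\{s,t\}$ and $K_1=(1-s)(1-t)$. Their $L^2$ norms are $1/\sqrt{90}$ and $1/3$.

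Fix $j\in\{0,1\}$. Let $T_\tau$ be the sum $\sum_a(s_a^2u^a+t_a^2v^a)$ over two independent Poisson processes, with intensities $(1-\tau)\pi\otimes\omega_j$ and $\tau\pi\otimes\omega_*$. Call the second process $\eta$, and put $G_j(\tau)=\mathbb Eg(T_\tau)$. Apply Proposition 2.3(ii), and then (4.7) with $F(s,t)=g(T_\tau+s^2u+t^2v)-g(T_\tau)$. This gives
$$G_j'(\tau)=4\int\!\!\int_0^1\!\!\int_0^1K_j(s,t)\,st\,\mathbb E\langle u,\nabla^2g(T_\tau+s^2u+t^2v)v\rangle\,ds\,dt\,d\pi.$$
The integrand is bounded, by the one-term case of (4.6). For $\tau>0$, Mecke's formula gives
$$G_j'(\tau)=\frac4\tau\,\mathbb E\sum_{a\in\eta}K_j(s_a,t_a)\,s_at_a\langle u^a,\nabla^2g(T_\tau)v^a\rangle.$$
All Hessians in this sum are evaluated at the same point, so (4.6) applies. With Jensen's inequality, it yields
$$|G_j'(\tau)|\le\frac4\tau\Big(r\,\mathbb E\sum_{a\in\eta}K_j(s_a,t_a)^2\|u^a\|_1\|v^a\|_1\Big)^{1/2}=4\|K_j\|_{L^2}\sqrt{\frac{rm}\tau}.$$
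Since $G_0(1)=G_1(1)$, integration over $\tau$ gives
$$|G_0(0)-G_1(0)|\le8\big(1/\sqrt{90}+1/3\big)\sqrt{rm}\le4\sqrt{rm}.\qquad\square$$

Repeated cutting reduces every summand to a single coordinate, and the errors form a geometric series.

**Proposition 4.4.** Assume (3.4). Let $\mu,\mu'$ be finitely supported finite measures on $\{c\ge0:\|c\|_1\le1\}$. Suppose that $\int\|c\|_1d\mu=1$ and that $\mu\{c_i=a\}=\mu'\{c_i=a\}$ for all $i$ and all $a>0$. Then, for every $N>0$,
$$|\mathbb Eh(S_{N\mu})-\mathbb Eh(S_{N\mu'})|\le14\sqrt{rN}.$$

**Proof.** Let $\mu_l$ be obtained from $\mu$ by keeping each coordinate independently with probability $2^{-l}$ and setting the others to zero. Put $\nu_l=2^lN\mu_l$.

Starting from $\nu_l$, assign each coordinate to $u$ or to $v$ by an independent fair coin. This gives a measure $\pi_l$ on pairs with disjoint supports. Its image under addition is $\nu_l$, and the sum of its marginals is $\nu_{l+1}$. Moreover,
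$$\int\|u\|_1\|v\|_1\,d\pi_l=2^lN\,4^{-l-1}\int\sum_{i\ne j}c_ic_j\,d\mu\le2^{-l}N/4.$$
By Lemma 4.3, for every $l$,
$$|\mathbb Eh(S_{N\mu})-\mathbb Eh(S_{\nu_l})|\le2\sqrt{rN}\sum_{j\ge0}2^{-j/2}\le7\sqrt{rN}.$$

Atoms at the origin do not affect $S_{\nu_l}$. Away from the origin, all $\nu_l$ are supported on one finite set. As $l\to\infty$, the mass of the vectors with at least two nonzero coordinates tends to zero, and $\nu_l$ converges there to
$$\nu_\infty=N\sum_i\sum_{a>0}\mu\{c_i=a\}\,\delta_{ae_i}.$$
The expectation is continuous in these finitely many masses, by Proposition 2.3(ii). Hence $|\mathbb Eh(S_{N\mu})-\mathbb Eh(S_{\nu_\infty})|\le7\sqrt{rN}$. The measure $\mu'$ satisfies the same hypotheses and has the same $\nu_\infty$. □

We can now prove the main theorem.

**Theorem 4.5.** Let $f$ be a norm on $\Re^n$ with $\rho(f)\le r$, where $r\ge1$. Then $\gamma(f_+)\le9800\,r$, and there is a polyhedral Musielak–Orlicz norm $g$ with
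$$d(f_+,g)\le10^4\,r.$$
In particular, if $f$ is absolute, then $d(f,g)\le10^4r$.

Conversely, for each integer $r\ge1$ there is an absolute norm with coupling rank at most $r$ whose distortion from every Musielak–Orlicz norm is at least $r$.

**Proof.** By Proposition 3.2, (3.4) holds. Let $X,X'$ be matched, with $f_+(X)\le1$ and $f_+(X')\ge\kappa>0$ almost surely. We show that $\kappa\le9800r$.

*Step 1: two measures with different mean entropies.* For each value of $X'$, choose $Y'\ge0$ in the dual unit ball of $f_+$ with $\langle X',Y'\rangle=f_+(X')$. Put $C'=X'\circ Y'/f_+(X')$, so that $\|C'\|_1=1$. For every positive $x\in B_f$, Jensen's inequality gives
$$\sum_{i:\,C_i'>0}C_i'\log\frac{x_if_+(X')}{X_i'}\le\log\langle x,Y'\rangle\le0.$$
Therefore, if $\mu'$ is the law of $C'$,
$$\int h\,d\mu'\le\mathbb E\sum_iC_i'\log X_i'-\log\kappa.\tag{4.8}$$

Given $X$, draw each $C_i$ independently from the conditional law of $C_i'$ given that $X_i'$ has the value $X_i$. Then $(X_i,C_i)$ has the law of $(X_i',C_i')$ for each $i$. In particular, $C_i\le1$, $\mathbb E\|C\|_1=1$, and $C_i=0$ whenever $X_i=0$.

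Write $C$ as a sum of disjointly supported pieces of $\ell_1$ norm at most one, as follows. Start from the single coordinates, and merge two pieces of norm at most $1/2$ as long as possible. At most $2\|C\|_1+1$ pieces remain. Let $\mu$ be the expected counting measure of the pieces. Its total mass is at most $3$, and $\mu,\mu'$ satisfy the hypotheses of Proposition 4.4.

Since $f_+(X)\le1$, some point of $B_f$ dominates $X$, and this point is a limit of positive points of $B_f$. So each piece $c$ satisfies $h(c)\ge\sum_ic_i\log X_i$. Together with (4.8), this gives
$$\int h\,d\mu\ge\mathbb E\sum_iC_i\log X_i=\mathbb E\sum_iC_i'\log X_i'\ge\int h\,d\mu'+\log\kappa.\tag{4.9}$$

*Step 2: comparison.* Let $k$ be the number of summands of $S_{N\mu}$, so that $\mathbb Ek\le3N$. Since $\int_0^1s^2ds=1/3$, Mecke's formula and Jensen's inequality give
$$\mathbb E\big[\|S_{N\mu}\|_1\log k\big]=\frac N3\,\mathbb E\log(k+1)\le\frac N3\log(3N+1).\tag{4.10}$$
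Apply the second inequality of (3.2) to $S_{N\mu}$ and the first to $S_{N\mu'}$. We obtain
$$\frac N3\int h\,d\mu\le\mathbb Eh(S_{N\mu})+\frac N3\log(3N+1),\qquad\mathbb Eh(S_{N\mu'})\le\frac N3\int h\,d\mu'.$$
By (4.9) and Proposition 4.4,
$$\log\kappa\le\log(3N+1)+42\sqrt{r/N}.$$
The choice $N=441r$ gives $\kappa\le1324e^2r\le9800r$. Proposition 4.2 now provides $g$.

*Step 3: sharpness.* On $r\times r$ matrices, let $f$ be the largest $\ell_1$ norm of a row. Proposition 2.2(iii) gives $\rho(f)\le r$. Let $X$ be the indicator of a uniformly random column and $X'$ that of a uniformly random row. They are matched, with $f(X)=1$ and $f(X')=r$. Thus $\gamma(f)\ge r$, and Proposition 4.2 applies. □

Theorem 4.5 and Propositions 2.2(ii) and 4.2 combine to give the following characterization.

**Corollary 4.6.** For a family of absolute norms, in arbitrary dimensions, the following are equivalent:

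(a) its members are at uniformly bounded distortion from norms of uniformly bounded coupling rank;

(b) $\gamma$ is bounded on the family;

(c) its members are at uniformly bounded distortion from Musielak–Orlicz norms;

(d) its members are at uniformly bounded distortion from norms with diagonal plus rank two Jacobians.

**Proof.** If $g$ is absolute and $f$ is any norm, then $\gamma(g)\le d(g,f)\gamma(f_+)$. So (a) implies (b) by Theorem 4.5. Proposition 4.2 shows that (b) and (c) are equivalent. With Proposition 2.2(ii), it also shows that (b) implies (d). Finally, (d) implies (a). □

### 4.3 Approximation of mixed and matrix norms

For a $k\times k$ matrix $x$, let $f_{p,q}(x)$ be the $\ell_p$ norm of the vector of the $\ell_q$ norms of its rows. The case $(p,q)=(1,2)$ is the group Lasso norm.

**Theorem 4.7.** Let $p,q\in[1,\infty]$, let $\theta=|1/p-1/q|$, and let $1\le r\le k$ be integers. Then
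$$10^{-4}\,(k/r)^\theta\le\inf\{d(f,f_{p,q}):\rho(f)\le r\}\le2\,(k/r)^\theta,$$
where the infimum runs over all norms on $\Re^{k\times k}$.

**Proof.** For the upper bound, divide the rows into $r$ groups of at most $2k/r$ rows each. Let $f$ be the $\ell_p$ norm of the entrywise $\ell_q$ norms of the groups. Then $d(f,f_{p,q})\le(2k/r)^\theta$, and $\rho(f)\le r$ by Proposition 2.2(iii).

For the lower bound, let $\rho(f)\le r$, and let $h$ and $\tilde h$ be the entropies of $f$ and $f_{p,q}$. By (3.1), the values of $(h(c)-\tilde h(c))/\|c\|_1$ lie in an interval of length $\log d(f,f_{p,q})$. Here $\|c\|_1$ is the sum of all entries. Let $R_i$ be the row sums of $c$. Maximizing first within the rows and then over the row norms gives
$$\tilde h(c)=\frac1q\sum_{i,j}c_{ij}\log\frac{c_{ij}}{R_i}+\frac1p\sum_iR_i\log\frac{R_i}{\|c\|_1}.$$

Let $\mu$ be the uniform law on the $k$ matrices that equal $1/k$ on one row and vanish elsewhere. Let $\mu'$ be its image under transposition. These measures satisfy the hypotheses of Proposition 4.4. The matrix $S=S_{N\mu}$ has constant rows, and $S^T$ has the law of $S_{N\mu'}$. Since $\mathbb E\|S\|_1=N/3$,
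$$|\mathbb E\tilde h(S)-\mathbb E\tilde h(S^T)|\le14\sqrt{rN}+\frac N3\log d(f,f_{p,q}).$$
With $R_i$ the row sums of $S$, the formula for $\tilde h$ gives
$$\tilde h(S)-\tilde h(S^T)=\Big(\frac1p-\frac1q\Big)\Big(\|S\|_1\log k-\sum_iR_i\log\frac{\|S\|_1}{R_i}\Big).$$
The last sum is at most $\|S\|_1$ times the logarithm of the number of summands of $S$. By (4.10), its expectation is at most $\frac N3\log(3N+1)$. Hence
$$\theta\log\frac k{3N+1}\le42\sqrt{r/N}+\log d(f,f_{p,q}).$$
Taking $N=441r$ and using $\theta\le1$ gives the lower bound. □

Theorem 4.5 also applies when the norm to be approximated is not absolute.

**Corollary 4.8.** Let $g$ be the spectral norm or the nuclear norm on $\Re^{k\times k}$. Every norm $f$ with $\rho(f)\le r$, where $r\ge1$, satisfies $d(f,g)\ge10^{-4}\sqrt k/r$.

**Proof.** Duality preserves $\rho$ and $d$, so it suffices to treat the spectral norm. Let $X$ be a uniformly random permutation matrix and $X'$ the indicator of a uniformly random row. They are matched, with $g_+(X)\le1$ and $g_+(X')\ge\sqrt k$. Thus
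$$\sqrt k\le\gamma(g_+)\le d(f,g)\gamma(f_+)\le9800\,r\,d(f,g).\qquad\square$$

## 5 Conclusions

In dimension at least three, the diagonal plus rank one form found in [16] characterizes the weighted $\ell_p$ norms. For absolute norms, rank $r$ forces the unit ball to be described by one separable inequality up to a factor of order $r$, and this order cannot be improved. The constant $\gamma$ gives a derivative-free test of whether a family of absolute norms admits approximations of bounded rank and bounded distortion.

Two limitations remain. For a norm that is not absolute, Theorem 4.5 describes $f_+$ and not $f$ itself, and we leave a full description of such norms open. Also, our lower bounds concern perturbations of diagonal matrices in the given coordinates. They do not exclude other useful structures, such as the block structure of the group Lasso.
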